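# Short Proofs for the Knapsack Problem with Cardinality Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knapsack solution is *$\alpha$-robust* if, for every $k$, its $k$ most valuable items are worth at least $\alpha$ times the best solution with at most $k$ items. A $\nu$-robust solution always exists, where $\nu$ is the rank quotient. Kakimura, Makino, and Seimi proved that deciding whether a $(\nu+\varepsilon)$-robust solution exists is weakly NP-hard for fixed $0<\varepsilon<1$, and that maximizing the robustness admits a fully polynomial time approximation scheme (FPTAS).

We give simpler proofs of both results. For rational $\varepsilon$, which is the case the original reduction treats, hardness follows from one direct reduction from Subset Sum, with no auxiliary problems. A separate short argument covers irrational $\varepsilon$, provided that thresholds above $1$ are allowed and count as unattainable. The pseudo-polynomial time algorithm and the FPTAS become a single procedure, run at two levels of precision. For $n$ items, this also lowers the running time of the FPTAS by a factor of order $n/\log n$.

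## 1 Introduction

An instance $I=(E,p,w,C)$ of the *knapsack problem* consists of a set $E$ of items, a price $p_i$ and a weight $w_i$ for each $i\in E$, and a capacity $C$. All these numbers are nonnegative integers. We write $p(X)$ and $w(X)$ for the total price and weight of $X\subseteq E$, and call $X$ a *knapsack solution* if $w(X)\le C$. For a positive integer $k$, let $O_k$ be a most valuable knapsack solution with at most $k$ items.

Suppose that $X$ must be packed first, and that only afterwards are we told how many of its items may be kept. Let $p_{\le k}(X)$ be the sum of the $k$ highest prices in $X$, or $p(X)$ if $|X|<k$. A knapsack solution $X$ is *$\alpha$-robust* if
$$p_{\le k}(X)\ge \alpha\, p(O_k)\qquad\text{for all } k\ge 1 .$$
The largest attainable $\alpha$ is denoted by $\alpha(I)$, and a solution attaining it is *max-robust*.

This notion is due to Hassin and Rubinstein [2]. They showed that in any independence system the greedy solution is $\nu$-robust, where $\nu$ is the rank quotient (see Section 2). Kakimura, Makino, and Seimi [3] settled the complexity of doing better for knapsacks. Their main theorem says that it is NP-hard to decide whether robustness $\nu+\varepsilon$ can be attained. They complemented it with an exact algorithm running in $O(n^2U\log U)$ time and an FPTAS running in $O(n^4\varepsilon^{-1}\log(n/\varepsilon))$ time, where $n=|E|$ and $U=p(E)$. Later work turned to randomized solutions. Kobayashi and Takazawa [5] gave robustness guarantees for them, and Kawase and Sumita [4] proved NP-hardness and gave an FPTAS for the randomized problem. For the deterministic theorems we know of no proofs other than those of [3]. Our comparisons and theorem numbers refer to its technical report version.

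Our main purpose is to simplify the hardness proof. The reduction in [3] has one expensive item, which the condition for $k=1$ forces into the solution. All other items have price equal to weight, so the capacity and the condition for $k=|E|$ together prescribe their exact sum. We keep this idea. Most of the work in [3] goes into controlling the rank quotient and the intermediate values of $k$. It passes from Partition to an unbalanced version, then to a version with a cardinality condition, shifts the numbers to make them nearly equal, and estimates $p(O_k)$ in three ranges of $k$.

We replace these steps by adding many identical *fillers*, each one unit too heavy to be packed with the expensive item. The fillers determine both the rank quotient and the optimal value. They also let the expensive item be so valuable that it meets the robustness condition on its own until $k$ reaches the size of the solution. The numbers of an arbitrary Subset Sum instance can then be used unchanged.

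We also shorten the algorithmic half, which shows that the hardness is only weak. The states of our dynamic program and the use of binary search come from [3, Section 4]. The change is that we round running totals to a fixed number of significant digits, instead of rounding prices to a common unit. This is a form of the standard trimming of a state space (see Woeginger [7]); Rizzi and Tomescu [6] used such floating-point arithmetic to count knapsack solutions. Since the errors are now relative, one estimate preserves all the ratios in the definition of robustness. It replaces Lemmas 5.3–5.6 of [3], and the resulting FPTAS runs in $O(n^3\varepsilon^{-1}\log n\log(n/\varepsilon))$ time.

Section 2 proves the hardness theorem. Section 3 gives the exact algorithm, and Section 4 turns it into an FPTAS. The only outside results we use are the NP-completeness of two standard problems from [1].

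## 2 NP-hardness beyond the Rank Quotient

For $J\subseteq E$, consider the knapsack solutions that are maximal among those contained in $J$. Let $\rho(J)$ be the smallest and $\gamma(J)$ the largest of their sizes. The *rank quotient* $\nu(I)$ is the minimum of $\rho(J)/\gamma(J)$ over all $J$ with $\gamma(J)>0$. We study the following problem.

> **Problem:** $\varepsilon$-RobustKnapsack
>
> **Instance:** A knapsack instance $I$.
>
> **Question:** Does $I$ have a $(\nu(I)+\varepsilon)$-robust solution?

The reduction in [3] asks for subsets of size exactly $(1-\varepsilon)n/2$, and thus takes $\varepsilon$ to be rational. We do the same, and treat irrational constants in Remark 2.4.

**Theorem 2.1** (Kakimura, Makino, and Seimi [3, Theorem 2.2])**.** *For every fixed rational $\varepsilon$ with $0<\varepsilon<1$, Problem $\varepsilon$-RobustKnapsack is NP-hard. This holds even if $\nu(I)$ is given with the input and $\nu(I)+\varepsilon<1$.*

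We reduce from the following NP-complete problem [1, SP13].

> **Problem:** Subset Sum
>
> **Instance:** Positive integers $T$ and $a_1,\dots,a_n\le T$.
>
> **Question:** Is there $S\subseteq\{1,\dots,n\}$ with $\sum_{i\in S}a_i=T$?

Write $\varepsilon=r/s$ with integers $0<r<s$, and set
$$m=s^2(n+1),\qquad L=T+1,\qquad C=mL,\qquad \alpha=\varepsilon+\frac1m .$$
The instance $I$ has capacity $C$ and the following items.

| Items | Price | Weight |
|---|---|---|
| item $0$ | $\alpha C-T$ | $C-T$ |
| item $i$, for $1\le i\le n$ | $a_i$ | $a_i$ |
| a set $F$ of $m$ fillers | $L$ each | $L$ each |

The price $p_0=\varepsilon C+1$ is an integer, and $I$ can be built in polynomial time. We have $p_0>C/s$, and both $\alpha$ and $1-\alpha$ are at least $1/s-1/m>0$. Hence
$$\min\{\alpha,1-\alpha\}\,p_0>\Bigl(\frac1s-\frac1m\Bigr)\frac{mL}{s}=\Bigl(n+1-\frac1s\Bigr)L>nL. \tag{1}$$
Theorem 2.1 follows from the next two lemmas.

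**Lemma 2.2.** *We have $\nu(I)=1/m$, and therefore $\alpha=\nu(I)+\varepsilon$.*

*Proof.* The maximal solutions in $\{0\}\cup F$ are $\{0\}$ and $F$, so $\nu(I)\le 1/m$.

Conversely, let $J$ be nonempty. Each item fits on its own, so $\rho(J)\ge1$, which suffices if $\gamma(J)\le m$. If $\gamma(J)>m$, then $J$ contains one of the items $1,\dots,n$. This item weighs at most $T$ and no item weighs more than $C-T$, so it fits together with any one other item. Thus $\rho(J)\ge2$, while $\gamma(J)\le m+n+1\le 2m$. □

**Lemma 2.3.** *The instance $I$ has an $\alpha$-robust solution if and only if the Subset Sum instance has a solution.*

*Proof.* A knapsack solution containing item $0$ has price at most $p_0+T=\alpha C<C$. Any other has price equal to its weight. Hence the optimal value is $C$, attained by $F$.

Let $X$ be $\alpha$-robust. Every item other than $0$ has price at most $L$, and $L<\alpha p_0$ by (1). So the condition for $k=1$ forces $0\in X$. Put $S=X\setminus\{0\}$. The condition for $k=|E|$ and the capacity give
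$$T=\alpha C-p_0\le p(S)=w(S)\le C-w_0=T .$$
Thus $w(S)=T$. As a filler weighs $T+1$, the set $S$ contains none, and it solves the Subset Sum instance.

Conversely, let $S$ solve the Subset Sum instance. Then $X=S\cup\{0\}$ has weight $C$, price $\alpha C$, and at most $n+1$ items. For $k>n$ we have $p_{\le k}(X)=\alpha C\ge\alpha\,p(O_k)$. For $k\le n$, inequality (1) gives
$$\alpha\,p(O_k)\le \alpha(p_0+nL)\le \alpha p_0+nL<p_0\le p_{\le k}(X).$$
Hence $X$ is $\alpha$-robust. □

**Remark 2.4** (irrational constants)**.** Problem $\varepsilon$-RobustKnapsack is NP-hard for every fixed real $0<\varepsilon<1$, where the answer is "no" whenever $\nu(I)+\varepsilon>1$. The following argument places the difficulty in computing $\nu(I)$, so it does not give the second sentence of Theorem 2.1.

Given positive integers $a_1,\dots,a_{2h}$ with sum $2T$, it is NP-complete to decide whether $h$ of them sum to $T$ [1, SP12]. We may assume $1/h<\min\{\varepsilon,1-\varepsilon\}$, since instances with bounded $h$ can be solved by enumeration. Take $2h$ *large* items of weights $h^2(a_i+2T)$, take $h^2$ *unit* items of weight $1$, and let $C=h^2(2h+1)T$. Let all prices be $1$. A solution of maximum size is then $1$-robust, so the answer is "yes" exactly when $\nu(I)\le1-\varepsilon$.

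Any $h-1$ large items weigh less than $C$, and any $h+1$ weigh more. So some set $S$ of large items weighs exactly $C$ if and only if the required $h$ numbers exist.

- If $S$ exists, let $J$ consist of $S$ and the unit items. Then $S$ is maximal in $J$ and the unit items fit together, so $\nu(I)\le h/h^2<1-\varepsilon$.
- Otherwise, each feasible set of large items leaves a positive multiple of $h^2$ unused, which is room for all unit items. Hence, for any $J$, either $J$ is feasible or each maximal solution in $J$ consists of all unit items of $J$ and $h-1$ or $h$ large items. So $\nu(I)\ge1-1/h>1-\varepsilon$. □

## 3 Pseudo-Polynomial Time Algorithm

From now on $I$ is an arbitrary instance with $E=\{1,\dots,n\}$. After discarding worthless and overweight items and sorting, we may assume that $p_1\ge\dots\ge p_n\ge1$, that $w_i\le C$ for all $i$, and that $n\ge2$. Then $U=p(E)$ satisfies $n\le U\le np_1$. We write
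$$\alpha(X)=\min_{1\le k\le n}\frac{p_{\le k}(X)}{p(O_k)} .$$
Running times count arithmetic operations, including the truncation defined below.

Call a knapsack solution a *candidate* if it contains an item of price at least $p_1/n$. Any other solution is worth less than $p_1$, so $\{1\}$ beats it for every $k$. Thus each $O_k$ and each max-robust solution is a candidate.

Fix a precision $b\ge1$. For a positive integer $x$, let $\langle x\rangle$ be obtained by keeping the $b$ leading binary digits of $x$ and replacing the others by zeros. For $X=\{e_1<\dots<e_t\}$, define the truncated running totals by
$$q_0(X)=0,\qquad q_k(X)=\langle q_{k-1}(X)+p_{e_k}\rangle\quad(1\le k\le t),$$
and $q_k(X)=q_t(X)$ for $k>t$. They are nondecreasing in $k$, since truncation is monotone and idempotent. Let $Q_k$ be the maximum of $q_k(X)$ over all candidates, and put
$$\alpha_b(X)=\min_{1\le k\le n}\frac{q_k(X)}{Q_k}.$$
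Finally, let $G$ be the set of integers $x$ with $p_1/(2n)\le x\le U$ and $\langle x\rangle=x$. Since $x/2<\langle x\rangle\le x$, we have $q_k(X)\in G$ whenever $k\ge1$ and $p_{e_1}\ge p_1/n$.

**Lemma 3.1.** *A candidate maximizing $\alpha_b$ can be found in $O(n^2|G|\log(n|G|))$ time.*

*Proof.* We build an acyclic digraph, starting from the source $(0,0,0)$. A node $(i,\ell,P)$ records that $\ell$ of the first $i$ items have been taken, with truncated total $P$. For $1\le i\le n$, a node $(i-1,\ell,P)$ has

- an arc of length $0$ to $(i,\ell,P)$, and
- an arc of length $w_i$ to $(i,\ell+1,\langle P+p_i\rangle)$, unless $\ell=0$ and $p_i<p_1/n$.

There are $O(n^2|G|)$ nodes and arcs. Call a path *admissible* if it leads from the source to a node with $i=n$ and has length at most $C$. The admissible paths correspond to the candidates and the empty set.

The first $k$ items of a candidate again form a candidate. So $Q_k$ is the largest $P$ for which some node $(n,\ell,P)$ with $\ell\le k$ is within distance $C$ of the source. One shortest path computation therefore yields $Q_1\le\dots\le Q_n$.

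Now label a node $(i,\ell,P)$ with $P/Q_n$ if $i=n$, and with $P/Q_\ell$ if $i<n$ and $\ell\ge1$. The path of a candidate $X$ of size $t$ carries the labels $q_k(X)/Q_k$ for all $1\le k<t$, possibly the label $q_t(X)/Q_t$, and the last label
$$\frac{q_t(X)}{Q_n}=\min_{t\le k\le n}\frac{q_k(X)}{Q_k}.$$
Its smallest label is thus $\alpha_b(X)>0$. The path of the empty set ends with the label $0$.

It remains to find an admissible path whose smallest label is as large as possible. To test a threshold, delete the nodes with smaller labels and compute shortest paths, which takes linear time in an acyclic digraph. Sorting the $O(n|G|)$ possible labels and running a binary search over them gives the stated bound. □

**Theorem 3.2** ([3, Theorem 4.4])**.** *A max-robust solution can be found in $O(n^2U\log U)$ time.*

*Proof.* Choose $b$ with $2^b>U$. No digits are lost, so $\alpha_b(X)=\alpha(X)$ for all candidates. Apply Lemma 3.1, noting that $n\le U$ and $|G|\le U$. □

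## 4 Fully Polynomial Time Approximation Scheme

The approximation scheme is the same procedure with fewer digits. The next theorem is [3, Theorem 5.1] with a smaller time bound.

**Theorem 4.1.** *Given $I$ and $0<\varepsilon<1$, a $(1-\varepsilon)\alpha(I)$-robust solution can be found in $O(n^3\varepsilon^{-1}\log n\log(n/\varepsilon))$ time.*

*Proof.* Apply Lemma 3.1 with $b=\lceil\log_2(4n/\varepsilon)\rceil$. The set $G$ lies in $[p_1/(2n),\,np_1]$, which meets $O(\log n)$ intervals of the form $[2^j,2^{j+1})$. Each of these contains at most $2^{b-1}$ elements of $G$. Hence $|G|=O(n\varepsilon^{-1}\log n)$, and the time bound follows.

Put $\theta=1-\varepsilon/2$. Computing $q_k(X)$ takes at most $n$ truncations. Each is applied to a number no larger than $p_{\le k}(X)$ and loses at most a fraction $2^{1-b}\le\varepsilon/(2n)$ of it. Therefore
$$\theta\,p_{\le k}(X)\le q_k(X)\le p_{\le k}(X).$$
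Maximizing over candidates gives $\theta\,p(O_k)\le Q_k\le p(O_k)$. Dividing and minimizing over $k$, we obtain
$$\theta\,\alpha(X)\le\alpha_b(X)\le\alpha(X)/\theta$$
for every candidate $X$. If $X$ is the output and $Z$ is max-robust, then
$$\alpha(X)\ge\theta\,\alpha_b(X)\ge\theta\,\alpha_b(Z)\ge\theta^2\alpha(Z)\ge(1-\varepsilon)\,\alpha(I). \qquad\square$$
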